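\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\Lang}{\ensuremath{\forall^{\pi}_{0,2}}}
\newcommand{\Lin}{\ensuremath{\forall^{\pi+\in}_{0,2}}}
\newcommand{\Kur}{\pi_{\mathsf{Kur}}}
\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\grid}{\mathsf{grid}}
\newcommand{\lp}{\mathsf{loop}}

\title{Maps as members in a quantified fragment of set theory:\\
exact complexity and the role of the pairing function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cantone and Longo proved that a two-sorted quantified fragment of set theory,
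with variables for sets and for maps, is decidable. They proposed to extend it
by letting maps occur as members of sets and as components of pairs. We
determine the complexity of this extension. Under their semantics, in which a
model may choose its pairing function, one literal $f\in x$ makes
satisfiability undecidable, and the whole extension is $\Sigma^0_1$-complete.
For \emph{flat} formulae, in which no bound variable stands on the right of a
membership symbol, satisfiability is decidable. It is 3-\NEXP-complete, and
2-\NEXP-complete if a fixed positive number of map variables may be used in the
new way. If pairs are required to be Kuratowski pairs, the flat fragment becomes
$\Sigma^0_1$-complete and the whole extension $\Sigma^0_2$-complete. Finally, no
choice of pairing function makes the whole extension decidable: three literals
$f\in x$ give undecidability for all pairing functions at once.
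\end{abstract}

\section{Introduction}\label{INTRO}

Computable Set Theory asks which sublanguages of set theory have a decidable
satisfiability problem over the von Neumann universe. One of its basic quantified
languages is the fragment $\forall_0$ of \cite{BFOS}, whose quantifiers are
restricted and not nested. Applications to knowledge representation have led to
two extensions of it with \emph{maps}, i.e., sets of ordered pairs: the
one-sorted language $\forall^\pi_0$ of \cite{CLN} and the two-sorted language
\Lang{} of Cantone and Longo \cite{CL12}. Satisfiability for \Lang{} is in \NEXP,
and it is NP-complete for quantifier prefixes of bounded length. Two literals of
the form $x\subseteq\mathsf{dom}(f)$ make it undecidable \cite{CL12}.

Both languages keep pairs apart from ordinary elements. In $\forall^\pi_0$ a map
can be a member of a set, but a quantifier over the members of a set skips those
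which are pairs. In \Lang{} nothing is skipped, but a map variable cannot occur
as a member. In view of \emph{metamodeling}, the concluding section of
\cite{CL12} proposes to drop this restriction and to admit atoms such as $f\in x$
and $[f,g]\in h$, where $f,g,h$ are map variables. We call the resulting language
\Lin.

The semantics of \cite{CL12} has a further distinctive feature. The encoding of
ordered pairs is not fixed, but is part of the interpretation. For \Lang{} this
has no effect on satisfiability, by \cite[Lemma~1]{CL12}. We show that for \Lin{}
it changes the degree of unsolvability, and that for a large sublanguage it makes
the difference between decidability and undecidability.

Call a map variable \emph{reified} if it occurs as a member or as a pair
component. Call a formula \emph{flat} if no bound variable occurs on the right of
a membership symbol. All the constructs listed in \cite[Table~1]{CL12} are
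defined by flat formulae. They include Boolean operators, Cartesian product,
inverse, single-valuedness and $f\circ g\subseteq h$. Our results are collected
in Table~\ref{RESULTS}.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
\Lin-formulae & semantics of \cite{CL12} & Kuratowski pairs\\
\hline
flat, at most $b$ reified variables ($b\ge1$ fixed)
 & 2-\NEXP-complete & $\Sigma^0_1$-complete\\
flat & 3-\NEXP-complete & $\Sigma^0_1$-complete\\
all & $\Sigma^0_1$-complete & $\Sigma^0_2$-complete\\
\hline
\end{tabular}
\caption{The satisfiability problem for \Lin.}\label{RESULTS}
\end{table}

Every lower bound in the table holds for quantifier prefixes of length at most
two, for which \Lang{} is NP-complete. Except for 3-\NEXP-hardness, every lower
bound holds for \Lang-formulae conjoined with \emph{one} literal $f\in x$. The
undecidability of the flat fragment holds for every well-founded pairing
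function. With three literals and non-flat formulae, undecidability holds for
every pairing function.

The journal version \cite{CL14} of \cite{CL12} returns to metamodeling. Our
definitions follow \cite{CL12}, where a set variable may denote any set, and the
lower bounds rely on this. Cristi\'a and Rossi \cite{CR} decide related classes
of restricted quantified formulae, over finite sets whose elements come from a
separate theory. The closest one-sorted results concern the Cartesian product.
Its combination with cardinality comparison encodes Hilbert's tenth problem
\cite{CCP}. On the other hand, Cantone and Ursino \cite{CU} recently proved that
Boolean set theory with the Kuratowski product is \NEXP-complete. Their language
translates into our flat fragment, and Corollary~\ref{UNQ} shows that a few
further map constructs make it undecidable.

Several of our tools are classical. Finite descriptions of infinite homogeneous
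models go back to Ramsey \cite{Ram}; see \cite{OPT} for their connection with
set-theoretic satisfiability. We use St\"ackel's characterization of finiteness
by two opposite well-orders \cite{Sta} and the colouring of shift graphs
\cite{EH}. The encoding of domino constraints by maps is that of \cite{CL12}.
Forcing a partial function to be total by counting is a familiar device, found
for instance in separation logic \cite{EIP}.

Sections \ref{PREL} and \ref{LANG} introduce the language and reduce its
satisfiability problem to a counting problem for first-order structures.
Section~\ref{DECPROC} proves the upper bounds for the semantics of \cite{CL12}.
Section~\ref{UNDEC} contains the reductions from square tiling, and
Section~\ref{KUR} completes the analysis of Kuratowski pairs. Section~\ref{CONC}
lists some remaining questions.

\section{Preliminaries}\label{PREL}

We work in ZFC and write $\mathcal V$ for the universe of sets. Natural numbers
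are von Neumann ordinals, and ``countable'' includes ``finite''.

A \emph{pairing function} is an injective binary operation $\pi$ on $\mathcal V$.
The sets $u,v$ are the \emph{components} of $\pi(u,v)$. We call $\pi$
\emph{well-founded} if there is no infinite sequence in which each term is a
component of the preceding one. Kuratowski's function
$\Kur(u,v)=\{\{u\},\{u,v\}\}$ is well-founded, as is every pairing function that
raises rank. All pairing functions constructed below are definable from set
parameters, so quantification over pairing functions may be restricted to these.

\begin{lemma}\label{EXT}
Every injective partial binary operation whose domain is a set extends to a
pairing function.
\end{lemma}
\begin{proof}
Take a set $w$ whose rank exceeds the ranks of all values of the operation.
Outside the domain, put $\pi(u,v)=\Kur(\Kur(u,v),w)$.
\end{proof}

The \emph{extension} of $b$ under a relation $E$ is $\{a:aEb\}$. The next lemma
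is the usual variant of the Mostowski collapse.

\begin{lemma}\label{REAL}
Let $E$ be a well-founded relation on a countable set $A$, and suppose that
distinct elements of $A_0\subseteq A$ have distinct extensions. Then there is an
injection $\rho:A\to\mathcal V$ such that $\rho a\in\rho b\iff aEb$ for all
$a,b\in A$, and $\rho b=\{\rho a:aEb\}$ for all $b\in A_0$.
\end{lemma}
\begin{proof}
Choose distinct uncountable sets $t_b$, for $b\in A\setminus A_0$. By recursion,
let $\rho b$ consist of the sets $\rho a$ with $aEb$, together with $t_b$ if
$b\notin A_0$. Each $\rho a$ is countable, and so differs from every $t_b$.

Suppose that $\rho b=\rho b'$ with $b\ne b'$, and that this set has least
possible rank. The tags force $b,b'\in A_0$. Hence, up to symmetry, some $a$
satisfies $aEb$ but not $aEb'$. Then $\rho a=\rho a'$ for some $a'Eb'$, against
minimality. So $\rho$ is injective, and the other claims follow.
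\end{proof}

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-\NEXP{}
consists of the problems solvable in non-deterministic time $\exp_j(n^{O(1)})$.
Hardness refers to many-one reductions, which run in polynomial time in the case
of these classes.

\section{The language \Lin}\label{LANG}

There are two sorts of variables: \emph{set variables} $x,y,u,v,\dots$ and
\emph{map variables} $f,g,h,\dots$. The \emph{atoms} of \Lin{} are
\[
 s\in x,\qquad [s,s']\in f,\qquad x=y,\qquad f=g,
\]
where $s,s'$ are variables of either sort. A \emph{universal formula} has the
form
\[
 (\forall u_1\in x_1)\cdots(\forall u_i\in x_i)
 (\forall[u_{i+1},v_{i+1}]\in f_{i+1})\cdots(\forall[u_j,v_j]\in f_j)\,\delta .
\]
Here $\delta$ is a Boolean combination of atoms, the bound variables are set
variables, and none of $x_1,\dots,x_i$ is bound. The number $j\ge0$ is the
\emph{prefix length}. The \emph{\Lin-formulae} are the Boolean combinations of
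universal formulae. We keep bound variables distinct from free ones.

A map variable is \emph{reified} if it occurs in the place of $s$ or $s'$ in some
atom. The formulae without reified variables form the language \Lang. A formula
is \emph{flat} if $x$ is free in each of its atoms $s\in x$.

An \emph{interpretation} $I$ consists of a pairing function $\pi^I$ and a set
$Is$ for each variable $s$, such that the value of every map variable is a set of
$\pi^I$-pairs. The term $[s,s']$ denotes $\pi^I(Is,Is')$, and all other symbols
have their usual meaning. A formula is \emph{satisfiable} if it has a model, and
\emph{$\pi$-satisfiable} if it has a model $I$ with $\pi^I=\pi$.

The new atoms allow a set variable to be identified with a map. We write $x=f$
for
\begin{equation}\label{BRIDGE}
 f\in y\ \wedge\ (\forall u\in y)(u=x),
\end{equation}
where $y$ is fresh. This is the only use of the new atoms in our lower bounds.
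One could equally use $[f,f]\in h\wedge(\forall[u,v]\in h)(u=x)$, so the lower
bounds also hold for literals of that type.

A \emph{normalized conjunction} is a conjunction of universal formulae with no
atom $f=g$. For upper bounds it suffices to consider these. Indeed, as in
\cite{CL12}, one guesses the truth values of the universal subformulae and
replaces each false one by a counter-instance on fresh free variables. One also
guesses the truth value of each atom $f=g$. A true one is enforced by two
inclusions, and a false one by $[u,v]\in f\leftrightarrow[u,v]\notin g$ with
fresh free $u,v$. This takes non-deterministic polynomial time, is correct for
each pairing function, preserves flatness, and reifies no new variable.

Let $\varphi$ be a normalized conjunction and $G$ its set of reified variables.
Take a constant $c_s$ for each free set variable and each reified variable $s$, a
binary relation symbol $E$, and a binary relation symbol $R_f$ for each map
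variable $f$ of $\varphi$. Read $u\in v$ as $E(u,v)$ and $[u,v]\in f$ as
$R_f(u,v)$, also in the quantifiers, and replace free arguments by their
constants. This turns $\varphi$ into a conjunction $\varphi^*$ of universal
first-order sentences. For $\emptyset\ne T\subseteq G$, define quantifier-free
formulae $P_T,R_T$ by
\[
 P_T(u)\iff\{f\in G:E(u,c_f)\}=T,\qquad
 R_T(u,v)\iff\{f\in G:R_f(u,v)\}=T .
\]
We use the same letter for a formula and for the relation it defines.

\begin{lemma}\label{ABS}
A normalized conjunction $\varphi$ is satisfiable if and only if $\varphi^*$ has
a countable model in which
\begin{enumerate}[label=\textup{(A\arabic*)},nosep]
\item $E$ is well-founded;
\item distinct values of the constants $c_s$ have distinct extensions;
\item $|P_T|=|R_T|$ for every nonempty $T\subseteq G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I\models\varphi$. Take a nonempty set containing the values of the free
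variables, their members, and the components of the members of $If$ for $f\in G$.
Interpret $c_s$ as $Is$, $E$ as membership, and $R_f(u,v)$ as $\pi^I(u,v)\in If$.
Then $\varphi^*$, (A1) and (A2) hold, and $\pi^I$ maps $R_T$ bijectively onto
$P_T$. Now pass to a countable substructure which contains witnesses for (A2),
retains the finite $P_T$ and $R_T$, and keeps the infinite ones infinite.

Conversely, let $\fA$ be a model as in the statement, with universe $A$. Apply
Lemma~\ref{REAL} with $A_0$ the set of values of the constants. Choose bijections
$\beta_T:R_T\to P_T$. The $R_T$ are pairwise disjoint, and so are the $P_T$. By
Lemma~\ref{EXT}, some pairing function $\pi$ therefore satisfies
$\pi(\rho u,\rho v)=\rho\,\beta_T(u,v)$ whenever $R_T(u,v)$. Put
\[
 \pi^I=\pi,\qquad Ix=\rho c_x,\qquad If=\{\pi(\rho u,\rho v):R_f(u,v)\}.
\]
For $f\in G$ we have $If=\rho\bigl[\bigcup_{T\ni f}P_T\bigr]=\rho c_f$. Since
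$\pi$ and $\rho$ are injective, $\pi(\rho u,\rho v)\in If$ holds exactly when
$R_f(u,v)$. Thus $\rho$ preserves the truth values of all atoms. Every restricted
quantifier of $\varphi$ ranges within $\rho[A]$, so $I\models\varphi$.
\end{proof}

\section{A decision procedure for flat formulae}\label{DECPROC}

We first solve the counting problem in (A3). The signatures in this section have
equality, at least one constant, and relation symbols of arity one or two.

\begin{definition}[Balanced models]
An \emph{instance of size $(n,m)$}, with $m\ge1$, consists of a conjunction
$\Phi$ of universal sentences and of quantifier-free formulae $P_i(u),R_i(u,v)$,
for $1\le i\le m$. The signature has at most $n$ symbols, and each of
$\Phi,P_i,R_i$ has length at most $n$. A \emph{balanced model} is a countable
model of $\Phi$ in which $|P_i|=|R_i|$ for all $i$.
\end{definition}

Asking for a constant and for $m\ge1$ is no restriction, since dummy ones can be
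added. Balanced models may have to be infinite, so we describe them by patterns.

Let $F$ be a finite set in which the constants are interpreted, and let
$\bar x,\bar y$ be $\ell$-tuples of variables. A \emph{pattern of width $\ell$
over $F$} is a pair $(\sigma,\tau)$ of truth assignments to first-order atoms,
equalities included:
\begin{itemize}[nosep]
\item $\sigma$ is defined on the atoms with arguments in $F\cup\bar x$;
\item $\tau$ is defined on the atoms with one argument in $\bar x$ and the other
in $\bar y$.
\end{itemize}
Its \emph{unfolding} consists of $F$ and disjoint new $\ell$-tuples
$\bar b_0,\bar b_1,\dots$. Atoms within $F\cup\bar b_i$ are evaluated by
$\sigma$. Atoms between $\bar b_i$ and $\bar b_j$, for $i<j$, are evaluated by
$\tau$. The pattern is \emph{consistent} if the equality symbol is thereby
interpreted as a congruence. In that case we identify the unfolding with its
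quotient. Consistency is a universal condition on three elements. Any $k$ of the
tuples, taken in order, have the same atomic type over $F$ as the first $k$.

The next lemma extracts a pattern from a number of tuples that is only
\emph{polynomial} in $|F|$, although there are exponentially many types over $F$.
This is what makes the decision procedure elementary.

\begin{lemma}\label{PUMP}
For all $n,\ell\ge1$ and $k\ge3$ there is a computable
$e\le 2^{\mathrm{poly}(n,\ell,k)}$ with the following property. Let $\fA$ have at
most $n$ relation symbols, let $F$ be a finite subset of $\fA$ containing the
constants, and let $\bar a_j$, for $j<(|F|+2)^e$, be $\ell$-tuples in $\fA$. Then
there is a pattern $(\sigma,\tau)$ over $F$ such that $\sigma$ is the atomic type
over $F$ of some $\bar a_j$, and
\begin{itemize}
\item[$(*)$] for every $X\subseteq F$ with $|X|\le k$ there are $j_1<\dots<j_k$
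such that each $\bar a_{j_p}$ satisfies the restriction of $\sigma$ to
$X\cup\bar x$, and each $(\bar a_{j_p},\bar a_{j_q})$ with $p<q$ satisfies $\tau$.
\end{itemize}
This pattern is consistent. Its unfolding satisfies every universal sentence true
in $\fA$ that has at most $k$ variables and constants altogether.
\end{lemma}
\begin{proof}
There are at most $r=2^{2(n+1)\ell^2}$ possible assignments $\tau$. Put
\[
 d=2(n+1)\ell(kr+\ell),\qquad e=kr+d+rk\log_2r .
\]
Let $\sigma_j$ be the atomic type of $\bar a_j$ over $F$. Suppose that every
pattern $(\sigma_j,\tau)$ violates $(*)$, and choose a set $X_{j,\tau}$
witnessing this. The set $X_j=\bigcup_\tau X_{j,\tau}$ has at most $kr$ elements,
so there are at most $(|F|+1)^{kr}$ possibilities for it. Given $X_j$, there are
at most $2^d$ possibilities for the restriction of $\sigma_j$ to $X_j\cup\bar x$.
By the choice of $e$, at least $r^{rk}$ indices share both the set $X_j$ and this
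restriction.

By the finite Ramsey theorem, every $r$-colouring of the pairs from a set of size
$r^{rk}$ has a homogeneous subset of size $k$. So among these indices there are
$j_1<\dots<j_k$ such that all pairs $(\bar a_{j_p},\bar a_{j_q})$ with $p<q$
satisfy the same $\tau$. Since $X_{j_1,\tau}\subseteq X_{j_1}$, these indices
fulfil the requirement in $(*)$ for the pattern $(\sigma_{j_1},\tau)$ and the set
$X_{j_1,\tau}$. This is a contradiction.

By $(*)$, any $k$ elements of the unfolding can be mapped into $\fA$ so that the
elements of $F$ are fixed and all atoms keep their truth values. The last two
claims follow.
\end{proof}

Fix an instance of size $(n,m)$ and put $k=2n+3$. We view a $3m$-tuple as a list
of $m$ triples. Given $J\subseteq\{1,\dots,m\}$, call two such tuples
\emph{$J$-separated} if, for every $i\notin J$, their $i$-th triples $(p,u,v)$
and $(p',u',v')$ satisfy the following: $p,p'$ are distinct elements of $P_i$,
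and $(u,v),(u',v')$ are distinct elements of $R_i$.

A \emph{certificate} is a set $J$ together with a consistent pattern of width
$3m$ over some $F$, in whose unfolding
\begin{enumerate}[label=(C\arabic*),nosep]
\item $\Phi$ holds;
\item $P_i\subseteq F$, $R_i\subseteq F^2$ and $|P_i|=|R_i|$ for all $i\in J$;
\item $\bar b_0$ and $\bar b_1$ are $J$-separated.
\end{enumerate}
By (C3), any two of the $\bar b_j$ are $J$-separated, so $P_i$ and $R_i$ are both
infinite for $i\notin J$. Hence the unfolding of a certificate is a balanced
model. Consistency and (C1)--(C3) can be checked on
$F\cup\bar b_0\cup\dots\cup\bar b_{k-1}$, in time polynomial in $(|F|+3mk)^k$.

\begin{theorem}\label{BAL}
Whether an instance of size $(n,m)$ has a balanced model can be decided in
non-deterministic time $\exp_2(\mathrm{poly}(n,m))$.
\end{theorem}
\begin{proof}
It suffices to turn a balanced model $\fA$ into a certificate with
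$|F|\le\exp_2(\mathrm{poly}(n,m))$. Let $e$ be given by Lemma~\ref{PUMP} for
$n+1$ relation symbols, width $3m$, and $k$.

Start with $J=\emptyset$ and with $F$ the set of values of the constants. While
some $i\notin J$ has $|P_i|<(|F|+2)^e$, add $i$ to $J$, and add to $F$ the
elements of $P_i$ and the entries of the pairs in $R_i$. As $|R_i|=|P_i|$, one
round increases $|F|+2$ to at most $4(|F|+2)^e\le(|F|+2)^{e+2}$. There are at
most $m$ rounds, so at the end
\[
 |F|\le(n+2)^{(e+2)^m}\le\exp_2(\mathrm{poly}(n,m)).
\]

For $i\notin J$, both $P_i$ and $R_i$ now have at least $(|F|+2)^e$ elements. So
we can choose that many pairwise $J$-separated tuples. Expand $\fA$ by a unary
predicate $U$ denoting $F$, and apply Lemma~\ref{PUMP}. The resulting unfolding
satisfies (C1). It satisfies (C3) by $(*)$, applied to the set of values of the
constants.

For $i\in J$, the sentences
\[
 \forall u\,(P_i(u)\to U(u)),\qquad \forall u,v\,(R_i(u,v)\to U(u)\wedge U(v))
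\]
pass from $\fA$ to the unfolding. Since $\sigma$ is the type over $F$ of an
actual tuple, every element of the unfolding that satisfies $U$ equals an element
of $F$, and $F$ carries the same structure as in $\fA$. Thus $P_i$ and $R_i$ are
unchanged, and (C2) holds.
\end{proof}

\begin{corollary}\label{FLATUP}
Satisfiability of flat \Lin-formulae is in 3-\NEXP. For any fixed bound on the
number of reified variables, it is in 2-\NEXP.
\end{corollary}
\begin{proof}
Let $\varphi$ be a flat normalized conjunction with $b$ reified variables. In
$\varphi^*$, (A2) and (A3), the second argument of $E$ is always a constant.
Deleting all other $E$-edges therefore preserves the conditions of
Lemma~\ref{ABS}, and we may add the conjunct
$\forall u,v\,(E(u,v)\to\bigvee_s v=c_s)$.

Condition (A1) now says that $E$ has no cycle among the values of the $c_s$. We
guess the equalities and $E$-edges among these constants, check acyclicity, and
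add the guess as a conjunct. Condition (A2) is expressed with one new witness
constant for each two of the $c_s$. What remains is an instance with $n$
polynomial in $|\varphi|$ and $m\le2^b$. Apply Theorem~\ref{BAL}.
\end{proof}

Without flatness, the unfolding given by Lemma~\ref{PUMP} may violate (A1).
Certificates still exist, but we lose the bound on their size.

\begin{theorem}\label{RE}
Satisfiability of \Lin-formulae is in $\Sigma^0_1$.
\end{theorem}
\begin{proof}
Consider the instance formed by $\varphi^*$ and the $P_T,R_T$. We claim that
$\varphi$ is satisfiable if and only if there is a certificate whose unfolding
satisfies (A1) and (A2). Sufficiency follows from Lemma~\ref{ABS}.

For necessity, take $\fA$ as in that lemma, and let $J$ index the finite $P_T$.
Let $F$ consist of the values of the constants, witnesses for (A2), the elements
of the finite $P_T$, and the entries of the pairs in the finite $R_T$. Choose an
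infinite sequence of pairwise $J$-separated tuples. By the infinite Ramsey
theorem, we may assume that they all have the same type $\sigma$ over $F$, and
that all increasing pairs of them satisfy the same $\tau$. The unfolding of
$(\sigma,\tau)$ is then isomorphic to the substructure of $\fA$ formed by $F$ and
these tuples. It satisfies (C1)--(C3), (A1) and (A2).

It remains to test (A1) and (A2) on a given certificate. Condition (A2) can be
read off $F\cup\bar b_0$. Condition (A1) may be tested before taking the
quotient. A subset of the unfolding is then coded by a subset of $F$ and $3m$
subsets of $\omega$, and $E$ is definable from the order of the indices. So
``every nonempty subset has an $E$-minimal element'' translates effectively into
a monadic second-order sentence about $(\omega,<)$. The truth of such sentences
is decidable by B\"uchi's theorem \cite{Bu}.
\end{proof}

\section{Hardness and undecidability}\label{UNDEC}

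The reductions in this section share one idea. Universal formulae can say that a
map $S$ is part of the successor relation of a linear order. By identifying maps
with sets, we force $S$ to have so many pairs that no successor is missing.

\begin{definition}[Square tilings]
A \emph{bordered domino system} $\DD$ consists of a finite set $D$, sets
$H(d),V(d)\subseteq D$ for $d\in D$, and four sets $D_1,\dots,D_4\subseteq D$.
For $t\ge1$, it \emph{tiles $[0,t]^2$} if there is
$\theta:\{0,\dots,t\}^2\to D$ such that
\begin{itemize}[nosep]
\item $\theta(i+1,j)\in H(\theta(i,j))$ and $\theta(i,j+1)\in V(\theta(i,j))$,
whenever these are defined;
\item $\theta(0,j)\in D_1$, $\theta(t,j)\in D_2$, $\theta(i,0)\in D_3$ and
$\theta(i,t)\in D_4$, for all $i,j$.
\end{itemize}
It \emph{tiles a square} if this holds for some $t\ge1$.
\end{definition}

We use the standard simulation of machines by tilings; see \cite{vEB,BGG}. The
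rows describe successive configurations of a one-tape machine which writes the
input, runs the given machine, and on acceptance clears its tape and idles.

\begin{fact}\label{TILE}
For each non-deterministic Turing machine $M$ there are a polynomial $p$ and a
polynomial-time map $\xi\mapsto\DD_\xi$ with the following properties. If
$\DD_\xi$ tiles a square, then $M$ accepts $\xi$. If $M$ accepts $\xi$ within
$T\ge|\xi|$ steps, then $\DD_\xi$ tiles $[0,t]^2$ for all $t\ge p(T)$. In
particular, tiling a square is $\Sigma^0_1$-hard.
\end{fact}

We abbreviate formulae by the map constructs of \cite[Table~1]{CL12}. Composition
is read from left to right, and $\id(N)$ is the identity map on $N$. Each
inclusion below stands for a flat universal formula of prefix length at most two.
For example, $S^{-1}\circ Q\subseteq Q'$ stands for
\[
 (\forall[u,u']\in S)(\forall[u'',v]\in Q)(u=u''\to[u',v]\in Q').
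\]
An equation between terms of the same sort stands for the corresponding
inclusions.

Let $N,a,z$ be set variables, and let $L$, $S$ and $Q_d$, for $d\in D$, be map
variables. Write $Q_C$ for $\bigcup_{d\in C}Q_d$. Let $\grid_\DD$ be the
conjunction of the following three \Lang-formulae:
\begin{align*}
\mathsf{order}:\quad& L\subseteq N\times N\ \wedge\ L\cap\id(N)=\emptyset\ \wedge\
 N\times N\subseteq L\cup L^{-1}\cup\id(N)\\
 &\wedge\ S\subseteq L\ \wedge\ L\circ L\subseteq L\setminus S\ \wedge\ [a,z]\in L,\\[2pt]
\mathsf{tiles}:\quad& N\times N=Q_D\ \wedge\ \bigwedge_{d\ne d'}Q_d\cap Q_{d'}=\emptyset\\
 &\wedge\ \bigwedge_d\bigl(S^{-1}\circ Q_d\subseteq Q_{H(d)}\ \wedge\
 Q_d\circ S\subseteq Q_{V(d)}\bigr),\\[2pt]
\mathsf{border}:\quad& \{a\}\times N\subseteq Q_{D_1}\ \wedge\ \{z\}\times N\subseteq Q_{D_2}
 \ \wedge\ N\times\{a\}\subseteq Q_{D_3}\ \wedge\ N\times\{z\}\subseteq Q_{D_4}.
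\end{align*}
The formula $\mathsf{order}$ says that $L$ is a strict linear order on $N$, that
$a$ precedes $z$, and that each pair in $S$ joins an element to its immediate
successor.

Suppose that $\theta$ tiles $[0,t]^2$, that $\pi$ is any pairing function, and
that $w_0,\dots,w_t$ are distinct sets. Then $\grid_\DD$ has the following
\emph{standard model} on $w_0,\dots,w_t$:
\begin{gather*}
 IN=\{w_0,\dots,w_t\},\qquad Ia=w_0,\qquad Iz=w_t,\qquad
 IL=\{\pi(w_i,w_j):i<j\le t\},\\
 IS=\{\pi(w_i,w_{i+1}):i<t\},\qquad IQ_d=\{\pi(w_i,w_j):\theta(i,j)=d\}.
\end{gather*}

\begin{lemma}\label{COUNT}
Let $I\models\grid_\DD$, and let $C$ be a finite subset of $IN$ containing $Ia$
and $Iz$. If at least $|C|-1$ pairs in $IS$ have both components in $C$, then
$\DD$ tiles a square.
\end{lemma}
\begin{proof}
Each such pair joins two consecutive elements of $C$. There are only $|C|-1$
pairs of consecutive elements, so all of them lie in $IS$. Let $w_0,\dots,w_t$
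list the elements of $C$ from $Ia$ to $Iz$. Define $\theta(i,j)$ as the unique
$d$ with $\pi^I(w_i,w_j)\in IQ_d$. This is a tiling, by $\mathsf{tiles}$ and
$\mathsf{border}$.
\end{proof}

Our first way of meeting the hypothesis of Lemma~\ref{COUNT} uses (\ref{BRIDGE})
once. With new set variables $Y,q,a'$, put
\[
 \lp_1:\quad Y=S\ \wedge\ q\in Y\ \wedge\ q\notin N\ \wedge\ N\subseteq Y\cup\{a,a'\}.
\]

\begin{lemma}\label{LOOP1}
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $I\models\grid_\DD\wedge\lp_1$. If $IN$ is finite or $\pi^I$ is
well-founded, then $\DD$ tiles a square.
\item Let $\DD$ tile $[0,t]^2$, and let $w_0,\dots,w_{t+1}$ be distinct sets with
$w_{i+2}=\pi(w_i,w_{i+1})$ for $i<t$. Then the standard model on $w_0,\dots,w_t$
extends to a model of $\lp_1$. Such sets exist for every pairing function $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $C$ be the least set which contains $Ia$, $Iz$ and the components of
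$Iq$, and which contains the components of each of its members that lies in $IS$.
Then $C\subseteq IN$. Under either hypothesis $C$ is finite; for well-founded
$\pi^I$ this follows from K\"onig's lemma. Every element of
$(C\setminus\{Ia,Ia'\})\cup\{Iq\}$ is a pair in $IS$ with components in $C$.
Since $Iq\notin C$, there are at least $|C|-1$ of them. Apply Lemma~\ref{COUNT}.

(b) We have $IS=\{w_2,\dots,w_{t+1}\}$, so we may put $IY=IS$, $Ia'=w_1$ and
$Iq=w_{t+1}$. For existence, start the recursion from $w_0=\pi(0,0)$ and
$w_1=\pi(1,1)$. Suppose that $w_0,\dots,w_j$ are distinct, where $j\ge1$. Then
$w_{j+1}=\pi(w_{j-1},w_j)$ has distinct components, so it differs from $w_0$ and
$w_1$. It differs from each of $w_2,\dots,w_j$ in its first component.
\end{proof}

\begin{theorem}\label{ONE}
Consider \Lang-formulae with prefixes of length at most two, conjoined with one
literal $f\in x$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
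\item For every well-founded $\pi$, $\pi$-satisfiability is $\Sigma^0_1$-hard,
already for flat formulae.
\item Satisfiability is $\Sigma^0_1$-hard.
\item Satisfiability of flat formulae is 2-\NEXP-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{LOOP1}, the formula $\grid_\DD\wedge\lp_1$ is $\pi$-satisfiable
exactly when $\DD$ tiles a square.

(ii) Take a new set variable $O$, and add to $\grid_\DD\wedge\lp_1$ the conjuncts
\begin{gather*}
 (\forall[u,v]\in S)(u\in O\leftrightarrow v\notin O),\\
 (\forall[u,v]\in L)\bigl((u\notin O\wedge v\notin O\to u\in v)\wedge
 (u\in O\wedge v\in O\to v\in u)\bigr).
\end{gather*}
Suppose that $IS$ is infinite in a model $I$. Distinct pairs in $IS$ have
distinct first components, so there is an infinite sequence of such pairs whose
first components are strictly monotone under $IL$. After discarding every second
term, each pair lies entirely above the preceding one, or each lies entirely
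below it. Every pair has one component in $IO$ and one outside. In the increasing
case, the components in $IO$ form a descending $\in$-chain. In the decreasing
case, those outside $IO$ do. Both cases contradict foundation. Hence $IS$ is
finite, and so is $IN\subseteq IS\cup\{Ia,Ia'\}$. By Lemma~\ref{LOOP1}(a), $\DD$
tiles a square.

Conversely, let $\DD$ tile $[0,t]^2$. For $i\le t+1$, put $w_i=i$ if $i$ is even
and $w_i=2t-i$ if $i$ is odd. These are distinct natural numbers. By
Lemma~\ref{EXT}, some pairing function satisfies $\pi(w_i,w_{i+1})=w_{i+2}$ for
$i<t$. Apply Lemma~\ref{LOOP1}(b), and let $IO$ consist of the $w_i$ of odd
index.

(iii) Take new map variables $g_1,\dots,g_n$, and add to $\grid_\DD\wedge\lp_1$
the flat conjunct
\[
 (\forall[u,v]\in L)(\forall[v',w]\in L)\Bigl(v=v'\to
 \bigvee_{i=1}^n\bigl([u,v]\in g_i\leftrightarrow[v',w]\notin g_i\bigr)\Bigr).
\]
The $g_i$ colour pairs with $2^n$ colours. The conjunct says that $(u,v)$ and
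$(v,w)$ have different colours whenever $u<v<w$ in the order $L$. Let $\Gamma(v)$
be the set of colours of the pairs $(u,v)$ with $u<v$. If $v<w$, the colour of
$(v,w)$ lies in $\Gamma(w)\setminus\Gamma(v)$. So $\Gamma$ is injective and $N$
is finite. By Lemma~\ref{LOOP1}(a), satisfiability implies that $\DD$ tiles a
square.

Conversely, let $\DD$ tile $[0,t]^2$ for $t=\exp_2(n)-1$, and take a model from
Lemma~\ref{LOOP1}(b). For $i<j$, colour $\pi(w_i,w_j)$ with the position of the
most significant binary digit at which $i$ and $j$ differ. That digit is $0$ in
$i$ and $1$ in $j$, so the new conjunct holds.

Given a machine running in doubly exponential time $T$, choose $n$ polynomial in
$|\xi|$ with $\exp_2(n)-1\ge p(T)$. By Fact~\ref{TILE}, the formula for $\DD_\xi$
and $n$ is satisfiable exactly when $\xi$ is accepted.
\end{proof}

The formula in (i) needs no quantifiers beyond those hidden in the map
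constructs. It can also be read in a one-sorted language, where $Y=S$ is a plain
equation, because it forces $L$, $S$ and the $Q_d$ to be subsets of $N\times N$.
Writing $[a,z]\in L$ as $\{a\}\times\{z\}\subseteq L$, and the conditions on $q$
as $\{q\}\subseteq Y\setminus N$, we obtain the following contrast with
\cite{CU}.

\begin{corollary}\label{UNQ}
Quantifier-free Boolean set theory with the Kuratowski Cartesian product becomes
undecidable when it is extended with singleton, map inverse, identity maps, and
positive literals $x\circ y\subseteq z$. \qed
\end{corollary}

Our second construction bounds $N$ by a separate set $K$. Let $Y',K$ be new set
variables and $h$ a new map variable, and put
\begin{align*}
 \lp_2:\quad& Y=S\ \wedge\ Y'=h\ \wedge\ q\in Y'\ \wedge\ q\notin N\ \wedge\
 N\subseteq Y'\cup\{a,a'\}\\
 &\wedge\ h\subseteq Y\times K\ \wedge\
 (\forall[u,v]\in h)(\forall[u',v']\in h)(u=u'\leftrightarrow v=v').
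\end{align*}

\begin{lemma}\label{LOOP2}
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $I\models\grid_\DD\wedge\lp_2$ and $IK$ is finite, then $\DD$ tiles a
square.
\item Let $\DD$ tile $[0,t]^2$. For every pairing function $\pi$ and every set
$W$ with $|W|\ge t$, the formula $\grid_\DD\wedge\lp_2$ has a model with
$\pi^I=\pi$ and $IK=W$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $|Ih|\le|IK|$, so $Ih$ and $IN$ are finite. Moreover
$|IN|-1\le|Ih|\le|IS|$. Apply Lemma~\ref{COUNT} with $C=IN$.

(b) Choose distinct $\kappa_0,\dots,\kappa_{t-1}\in W$ and some $\kappa\notin W$.
Put
\[
 w_0=\pi(0,\kappa),\qquad w_1=\pi(1,\kappa),\qquad
 w_{i+2}=\pi(\pi(w_i,w_{i+1}),\kappa_i)\quad(i<t).
\]
These sets are distinct, by injectivity of $\pi$. Extend the standard model on
$w_0,\dots,w_t$ by $IK=W$, $IY=IS$, $IY'=Ih=\{w_2,\dots,w_{t+1}\}$, $Ia'=w_1$ and
$Iq=w_{t+1}$.
\end{proof}

\begin{theorem}\label{EVERY}
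From $\DD$ one can compute a \Lang-formula with prefixes of length at most two,
conjoined with three literals $f\in x$, which is $\pi$-satisfiable for every
$\pi$ if $\DD$ tiles a square, and for no $\pi$ otherwise. Hence satisfiability
for \Lin{} is undecidable relative to every nonempty class of pairing functions.
\end{theorem}
\begin{proof}
Add to $\grid_\DD\wedge\lp_2$ the conjuncts $K=g$ and
\[
 (\forall[u,v]\in g)(\forall[u',v']\in g)\bigl((u=u'\wedge v=v')\vee
 (u\in u'\wedge v'\in v)\vee(u'\in u\wedge v\in v')\bigr).
\]
In a model, distinct pairs in $Ig$ have first components of distinct ranks, and
the ranks of their second components are in the opposite order. An infinite $Ig$
would thus give a descending sequence of ordinals. So $IK$ is finite, and
Lemma~\ref{LOOP2}(a) applies. Conversely, for any $\pi$ and $t$, the new
conjuncts hold with $IK=Ig=\{\pi(i,t-i):i<t\}$, and Lemma~\ref{LOOP2}(b) applies.
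\end{proof}

\begin{theorem}\label{THREE}
Satisfiability of flat \Lin-formulae with prefixes of length at most two is
3-\NEXP-hard.
\end{theorem}
\begin{proof}
Add to $\grid_\DD\wedge\lp_2$ the conjuncts $K=g$ and $K_i=g_i$, for
$1\le i\le n$. The \emph{level} of a set $w$ is the number below $2^n$ whose
$i$-th binary digit records whether $w\in K_i$. The level of a pair $[u,v]$ is
therefore given by the atoms $[u,v]\in g_i$. With new set variables $x_0,x_1$,
add a conjunct $(\forall[u,v]\in g)\,\delta$, where $\delta$ says:
\begin{quote}
each of $u,v$ either equals $x_0$ or $x_1$, or belongs to $K$ and has smaller
level than $[u,v]$.
\end{quote}
This is a flat formula of size polynomial in $n$.

In any model, induction on the level shows that $IK$ has finitely many members of
each level. So $IK$ is finite, and $\DD$ tiles a square by Lemma~\ref{LOOP2}(a).

Conversely, use Kuratowski pairs, and let $Ix_0,Ix_1$ be distinct sets of the
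same rank. Put $W_0=\{Ix_0,Ix_1\}$ and $W_{j+1}=W_j\times W_j$. These sets are
pairwise disjoint, by rank, and $|W_j|=2^{2^j}$. Let
$IK=Ig=W_1\cup\dots\cup W_{2^n}$. Choose $IK_i=Ig_i\subseteq IK$ so that the
members of $W_j$ have level $j-1$, for $1\le j\le2^n$. The new conjuncts hold,
and $|IK|\ge\exp_3(n)$. By Lemma~\ref{LOOP2}(b), the whole formula is satisfiable
whenever $\DD$ tiles $[0,\exp_3(n)]^2$.

The theorem now follows from Fact~\ref{TILE}, as in Theorem~\ref{ONE}(iii).
\end{proof}

Corollary~\ref{FLATUP} and Theorems \ref{RE}, \ref{ONE} and \ref{THREE} give the
entries of Table~\ref{RESULTS} for the semantics of \cite{CL12}.

\section{The case of Kuratowski pairs}\label{KUR}

Let $o_1,\dots,o_r$ be formal urelements. Let $\HH_r$ be the least collection
which contains them and $\emptyset$, and is closed under $u,v\mapsto\{u,v\}$. Its
elements are finite objects, and $\Kur$ is a computable injective operation on
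it. Let $\lambda(u)$ be the largest $i$ such that $o_i$ occurs in $u$, or $0$ if
there is none.

\begin{definition}[Presentations]
A \emph{presentation} of a normalized conjunction $\varphi$ consists of a number
$r$, elements $c_s\in\HH_r$ for the free variables $s$ of both sorts, and a
binary relation $E$ on $\HH_r$, such that:
\begin{enumerate}[label=\textup{(K\arabic*)},nosep]
\item if $v$ is not an urelement, then $uEv\iff u\in v$; and $uEo_i$ implies
$\lambda(u)<i$;
\item the urelements among the $c_s$ have pairwise distinct extensions, each with
at least three elements;
\item for each map variable $f$, the extension of $c_f$ consists of Kuratowski
pairs;
\item $\varphi$ holds in $\HH_r$ when $s$, $\in$ and $[\cdot,\cdot]$ are read as
$c_s$, $E$ and $\Kur$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{PRES}
A normalized conjunction is $\Kur$-satisfiable if and only if it has a
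presentation.
\end{lemma}
\begin{proof}
Let $I$ be a model with Kuratowski pairs. Call a set \emph{large} if it has at
least three members. Form a finite set $W$ containing the values of the free
variables, three members of each large value, and a member of the symmetric
difference of each two distinct values. Close $W$ under taking members of
non-large sets. It stays finite, by foundation and K\"onig's lemma.

Evaluate $o_1,\dots,o_r$ as the large sets in $W$, listed by non-decreasing rank.
The induced evaluation of $\HH_r$ is injective, by induction, since only
urelements have large values. Its range includes $W$. The range is also closed
under members of non-large sets, and hence under components of Kuratowski pairs.
Pull back membership and the values $Is$ along the evaluation. Then (K1) follows
by comparing ranks, (K2) and (K3) hold by construction, and (K4) holds because
$\varphi$ is universal.

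Conversely, take a presentation. By (K1), if $uEv$ then the pair
$(\lambda,\text{nesting depth})$ is lexicographically smaller at $u$ than at $v$.
So $E$ is well-founded. By (K1) and (K2), Lemma~\ref{REAL} applies with $A_0$
consisting of the $c_s$ and all non-urelements. The injection $\rho$ commutes
with unordered pairs, and hence with $\Kur$. Put $Is=\rho c_s$. This is an
interpretation by (K3). All restricted quantifiers range within $\rho[\HH_r]$, so
it is a model by (K4).
\end{proof}

\begin{theorem}\label{SIGMA2}
The $\Kur$-satisfiability problem for \Lin{} is $\Sigma^0_2$-complete. Hardness
holds for \Lang-formulae with prefixes of length at most two, conjoined with one
literal $f\in x$.
\end{theorem}
\begin{proof}
Fix $r$, the $c_s$, and finitely many witnesses for (K2). Conditions (K1)--(K4)
then form an effectively enumerable set of propositional formulae in the unknowns
$uEo_i$. By compactness, the satisfiability of this set is a $\Pi^0_1$ property
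of the finite data. Lemma~\ref{PRES} gives the upper bound.

For the lower bound, consider
\[
 a=\emptyset\ \wedge\ a'=\{a\}\ \wedge\ f=\id(N)\ \wedge\ Y=f\ \wedge\ N=Y\cup\{a,a'\}.
\]
Since $\Kur(u,u)=\{\{u\}\}$, this says that
$N=\{\emptyset,\{\emptyset\}\}\cup\{\{\{u\}\}:u\in N\}$. The set of Zermelo
numerals $\emptyset,\{\emptyset\},\{\{\emptyset\}\},\dots$ is a solution. Every
solution contains all these numerals, by induction, and nothing else, by
induction on rank. The further conjuncts
\[
 S\subseteq N\times N\ \wedge\
 (\forall u\in N)(\forall v\in N)([u,v]\in S\leftrightarrow u\in v)
\]
make $S$ the full successor relation. Given $D,H,V$ and $d_0,d_1\in D$, add
\[
 \mathsf{tiles}\ \wedge\ [a,a]\in Q_{d_0}\ \wedge\ [z,a]\in Q_{d_1}.
\]
The result is $\Kur$-satisfiable exactly when the quadrant has a tiling with
$d_0$ at the origin and $d_1$ somewhere in the bottom row.

This tiling problem is $\Sigma^0_2$-hard. To see this, take the standard
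origin-constrained tile set of a deterministic machine $M$, in which each row
determines the next configuration and a halting configuration cannot be continued
\cite{vEB}. Choose the bottom tiles so that $d_0$ is followed by any number of
input symbols $1$, possibly infinitely many, and then by copies of a blank bottom
tile $d_1$. Requiring $d_1$ to occur excludes the infinite input. So the required
tiling exists exactly when $M$ diverges on some unary input. This is the
complement of the $\Pi^0_2$-complete totality problem \cite{Soa}.
\end{proof}

For flat formulae, Theorem~\ref{BAL} replaces the compactness argument by a
decidable test.

\begin{theorem}\label{KURFLAT}
The $\Kur$-satisfiability problem for flat \Lin-formulae is
$\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
Hardness is Theorem~\ref{ONE}(i). For the upper bound, let $\varphi$ be a flat
normalized conjunction. Fix $r$, the $c_s$, and a finite set $F\subseteq\HH_r$
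which contains the $c_s$ and the members of its non-urelements. Let $F_0$ consist
of the elements of $F$ that are not Kuratowski pairs, and let $A$ be the closure
of $F$ under $\Kur$. Then $A$ is closed under components and is freely generated
by $F_0$.

A \emph{colour} is a set of free variables together with a number in
$\{0,\dots,r\}$. Consider countable sets $B\supseteq F$ in which each element has
a colour $(\mu(u),\nu(u))$, each pair has a colour $(\mu(u,v),\nu(u,v))$, and the
following conditions hold.
\begin{enumerate}[label=(F\arabic*)]
\item We have $\nu=\lambda$ on $F$, and $\nu(u,v)=\max(\nu(u),\nu(v))$ for all
$u,v$. If $u,v,\Kur(u,v)\in F$, the pair $(u,v)$ has the colour of the element
$\Kur(u,v)$.
\item If $c_s=c_{s'}$, then $s\in\mu(u)\iff s'\in\mu(u)$. If $c_s$ is not an
urelement, then $s\in\mu(u)$ exactly when $u$ is a member of $c_s$. If $c_s=o_i$,
then $s\in\mu(u)$ implies $\nu(u)<i$.
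\item With $uEc_s$ read as $s\in\mu(u)$, condition (K2) is witnessed in $F$. For
$u\in F_0$, the set $\mu(u)$ contains no map variable.
\item The formula $\varphi$ holds in $B$ when $u\in x$ is read as $x\in\mu(u)$,
$[u,v]\in f$ as $f\in\mu(u,v)$, and free arguments $s$ as $c_s$.
\item For each colour, $B\setminus F_0$ has as many elements of that colour as
$B^2$ has pairs of that colour.
\end{enumerate}
The reading in (F4) makes sense because $\varphi$ is flat. With constants for the
elements of $F$ and relation symbols for the colours, (F1)--(F4) are universal
sentences and (F5) is a balance condition. By Theorem~\ref{BAL}, the existence of
$B$ is decidable from the finite data. It thus suffices to show that $\varphi$
has a presentation exactly when $B$ exists for some choice of these data.

Given a presentation, let $F$ contain witnesses for (K2), and take $B=A$. Put
$\mu(u)=\{s:uEc_s\}$ and $\nu(u)=\lambda(u)$, and give $(u,v)$ the colour of
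$\Kur(u,v)$. Then (F1)--(F4) hold. So does (F5), because $\Kur$ is a bijection
from $A^2$ onto $A\setminus F_0$.

Conversely, let $B$ be given. By (F1) and (F5), there is a colour-preserving
bijection $\beta:B^2\to B\setminus F_0$ which agrees with $\Kur$ on the finitely
many $(u,v)\in F^2$ with $\Kur(u,v)\in F$. Define $\iota:A\to B$ as the identity
on $F_0$, and by $\iota\,\Kur(u,v)=\beta(\iota u,\iota v)$. By induction, $\iota$
is injective, fixes $F$, and satisfies $\nu(\iota u)=\lambda(u)$.

Define the extensions of non-urelements by (K1). Let $uEo_i$ hold when $u\in A$
and $s\in\mu(\iota u)$ for some $s$ with $c_s=o_i$. By (F2), for all
$u,v\in\HH_r$,
\[
 uEc_s\iff u\in A\wedge s\in\mu(\iota u),\qquad
 \Kur(u,v)\,E\,c_f\iff u,v\in A\wedge f\in\mu(\iota u,\iota v).
\]
Now (K1) follows from (F2), and (K2) and (K3) follow from (F3). The quantifiers
of $\varphi$ range within $A$, and $\iota$ preserves the truth values of its
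atoms. So (K4) follows from (F4).
\end{proof}

\section{Conclusions and open problems}\label{CONC}

The extension of \Lang{} proposed in \cite{CL12} is undecidable, whichever
pairing functions are admitted. Flatness restores decidability under the
semantics of \cite{CL12}, and retains all the constructs tabulated there. Even
so, one literal $f\in x$ raises the complexity for prefixes of length two from NP
to 2-\NEXP. This decidability result fails for every fixed well-founded encoding
of pairs.

Three questions remain. First, our lower bounds use prefixes of length two, and
we have not determined the complexity for length one. Second, we do not know
whether the flat fragment is decidable for some \emph{fixed} pairing function; by
Theorem~\ref{ONE}(i), such a function cannot be well-founded. Third, we do not
know whether, without flatness, one literal $f\in x$ gives undecidability for
each fixed pairing function.

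\end{document}
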